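# Crawling with Noisy and Delayed Change-Indicating Signals: The Optimal Policy and the Price of a Constant Crawl Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A refresh crawler spends a limited bandwidth on keeping copies of $m$ web pages up to date. Busa-Fekete et al. (2025) characterized the optimal policy for a crawler that receives noisy change-indicating signals. They assumed that signals are instantaneous and that the bandwidth limit applies only on average. We address both restrictions. (i) We find the optimal policy for arbitrary, page-dependent delay distributions. (ii) We give a policy that crawls at an exactly constant rate and falls short of this optimum by at most the request weight of a constant number of pages. The guarantee needs only that a constant share of the bandwidth goes to pages whose parameters lie in a fixed range and whose signals miss some changes. (iii) We prove a matching lower bound. For comparable pages with noisy instantaneous signals, a constant crawl rate costs $\Theta(1/m)$ in freshness, whereas with perfect signals it can cost $\Omega(1/\sqrt m)$.

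## 1 Introduction

A search engine answers requests from stored copies of web pages, and it must decide when to fetch each page again. In the classical model, pages change according to independent Poisson processes. The optimal crawler then visits each page at regular intervals [7], and Azar et al. [4] showed how to compute these intervals and merge them into a schedule of constant total rate. Kolobov et al. [12] added pages that report their changes perfectly.

Real signals, such as sitemap updates, miss changes and raise false alarms. For this setting, Theorem 1 of Busa-Fekete et al. [6] shows that it is optimal to crawl a page when a certain crawl value reaches a level shared by all pages. That theorem has two restrictions. First, a signal must arrive at the moment of the change. Delays are treated in [6] by a heuristic, and a principled treatment is left open. Second, the theorem concerns *continuous* policies, which respect the bandwidth only in the long run. A deployed crawler is *discrete*: it fetches one page per time slot. The greedy discrete policy of [6] does well in experiments, but no guarantee is proved for it.

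The second question is a case of the gap between a restless bandit and Whittle's relaxation of it [15], a framework applied to crawling in [2]. For $N$ fully heterogeneous arms under average reward, the best general bounds we know are of order $1/\sqrt N$ [14, 17]. Faster rates are known for identical arms under non-degeneracy and stability assumptions, including exponential rates [8] and, for weakly coupled decision processes, $O(1/N)$ [11]. These results concern finite state spaces and arms served in batches. Here the states are continuous, all pages may differ, and pages are served one at a time. Recent threshold results for restart problems [3] assume that nothing is observed between restarts, and the delays studied in [13] affect queries and replies rather than side information.

Our contributions are as follows.

1. We extend Theorem 1 of [6] to arbitrary delay distributions (Theorem 1).
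2. We construct a discrete policy under which each page loses at most a constant times its share of the bandwidth in freshness (Theorem 2). The bound has no logarithmic factor and needs no stability assumption.
3. We show that the resulting order $1/m$ is optimal, and that it fails for perfect signals (Theorem 3 and Corollary 1).

Several ingredients come from elsewhere. Theorem 1 combines the Lagrangian approach of [6, 15] with the monotone stopping argument of replacement theory [1, 5]. The virtual time in our scheduler comes from fair queueing [9, 16]. Following simulated copies of a relaxed optimal policy is an idea of Hong et al. [10]. The main new step concerns a feedback loop: moving one crawl also moves the later, signal-triggered crawls of that page. We prove that this loop is stable for every mixture of pages.

Sections 2 and 3 describe the model. Section 4 treats continuous policies, Section 5 the discrete policy, and Section 6 the lower bounds. Section 7 concludes, and Appendix A contains all proofs.

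## 2 Change-Indicating Signals

Page $i\in[m]$ changes according to a Poisson process of rate $\Delta_i>0$. Each change independently produces a change-indicating (CI) signal with probability $\lambda_i$, the *recall*. The signal arrives after an independent finite delay, and we write
$$F_i(a)=\mathbb P(\text{delay}<a).$$
False signals form an independent Poisson process of rate $\nu_i$. The crawler sees only the arrival times of signals. All processes run on the whole real line and are independent across pages.

We write $\gamma_i=\lambda_i\Delta_i+\nu_i$ for the signal rate and $\alpha_i=(1-\lambda_i)\Delta_i$ for the rate of unsignalled changes. The *precision* is $q_i=\lambda_i\Delta_i/\gamma_i$, with $q_i=0$ if $\gamma_i=0$. The model of [6] is the case $F_i(a)=1$ for all $a>0$. We drop the index $i$ when discussing one page.

## 3 Setup

**Policies.** Let $\mathcal H_t$ be generated by the signals up to time $t$ and an independent random seed. A policy chooses its crawls at time $t$ using $\mathcal H_t$. As in [6], the fetched contents are not part of this history. A crawl at time $t$ captures all changes up to and including $t$, and all copies are fresh at time $0$.

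Given a bandwidth $R>0$, a policy is

- **continuous** if its number $N(T)$ of crawls up to time $T$ satisfies $\limsup_T N(T)/T\le R$ almost surely;
- **discrete** if it makes one crawl at each *slot* $1/R,2/R,\dots$ and no others.

**Objective.** Page $i$ receives a fraction $\mu_i>0$ of the requests, where $\sum_i\mu_i=1$. The objective is
$$O(\pi)=\liminf_{T\to\infty}\frac1T\sum_i\mu_i\int_0^T\mathbb P_\pi(\text{page $i$ is fresh at time }t)\,dt .$$
Let $O_{\rm c}\ge O_{\rm d}$ be its suprema over continuous and discrete policies.

**Lemma 1.** *Let $b\le t$ be $\mathcal H_t$-measurable and put $a=t-b$. If the signals of a page in $(b,t]$ arrive at $b+a_1,b+a_2,\dots$, then the probability, given $\mathcal H_t$, that the page has not changed in $(b,t]$ is*
$$Z(a)=e^{-A(a)}\prod_{k:\,a_k\le a}\bigl(1-qF(a_k)\bigr),\qquad A(a)=\Delta a-\lambda\Delta\int_0^aF(u)\,du. \tag{1}$$

We call $a$ the *age*, and regard $Z$ as a random process driven by Poisson signals of rate $\gamma$. It is nonincreasing, and $\mathbb E Z(a)=e^{-\Delta a}$. The slope of $A$ lies in $[\alpha,\Delta]$.

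## 4 Continuous policies

With delays, the effect of a signal depends on the age at which it arrives, so the current value of $Z$ no longer determines its future law. Even so, a threshold on $Z$ is optimal.

For $p\in[0,1]$ and $d\in[0,\infty]$, the *rule* $(p,d)$ crawls a page again at age
$$L=\inf\{a\ge0:\ Z(a)<p,\ \text{ or }\ Z(a)=p\text{ and }a\ge d\}.$$
The parameter $d$ only breaks ties. The crawl frequency of the rule is $f=1/\mathbb EL$. Define the *crawl value*
$$V_i(p)=\mu_i\,\mathbb E\int_0^\infty (Z_i(a)-p)^+\,da .$$

**Theorem 1.** *For arbitrary delay distributions, there are $\Lambda\ge0$ and rules $(p_i,d_i)$ such that $\sum_if_i=R$ and, for every $i$,*
$$V_i(p_i)=\Lambda\qquad\text{or}\qquad\bigl(V_i(0)<\Lambda\ \text{ and }\ (p_i,d_i)=(0,\infty)\bigr).$$
*Every such family of rules is an optimal continuous policy. It keeps page $i$ fresh for a fraction $o_i=p_i+f_i\Lambda/\mu_i$ of the time, and*
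$$O_{\rm c}=\sum_i\mu_ip_i+\Lambda R .$$

Without delays and with $\alpha>0$, we have $Z=e^{-\alpha\tau^{\rm eff}}$, where $\tau^{\rm eff}$ is the effective elapsed time of [6]. Then
$$V(e^{-\alpha\iota})=\mu\Bigl(\mathbb E\int_0^LZ(a)\,da-e^{-\alpha\iota}\,\mathbb EL\Bigr)$$
is their crawl value at threshold $\iota$, and we recover their theorem.

For a constant delay $T_0$, formula (1) ignores signals of age at most $T_0$, as the heuristic in [6] does. It also adds $\lambda\Delta\min(a,T_0)$ to the exponent, which the heuristic omits. For a random delay, early signals are given less weight instead of being discarded.

From now on we fix $\Lambda$, $p_i$, $d_i$ and $f_i$ as in Theorem 1.

## 5 A near-optimal discrete policy

Fix $K\ge2$ and any unit of time. Call page $i$ *flexible* if
$$\alpha_i\ge 1/K,\qquad \Delta_i+\gamma_i\le K,\qquad 1/K\le p_i\le1-1/K .$$
Let $\mathcal F$ be the set of flexible pages and put $R_{\mathcal F}=\sum_{i\in\mathcal F}f_i$. The other pages with $f_i>0$ are *rigid*. Pages with $f_i=0$ are never crawled.

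**Theorem 2.** *Suppose that $R_{\mathcal F}\ge R/K$. There is a constant $C$, depending only on $K$, such that the discrete policy of Algorithm 1 keeps every page $i$ fresh for an expected long-run fraction of time at least $o_i-Cf_i/R$. Consequently,*
$$O_{\rm c}-O_{\rm d}\ \le\ \frac CR\sum_i\mu_if_i\ \le\ C\max_i\mu_i .$$

The weights, the delay distributions, and the number and parameters of the rigid pages are unrestricted. Summing the page-wise bounds shows that the average number of fresh pages drops by at most $C$.

### 5.1 The algorithm

A *cycle* of a page is one run of its rule, consisting of the length $L$ and the signals up to age $L$. A cycle of a flexible page is *hard* if it ends with a signal, called its *terminal* signal. Otherwise it is *soft*, and $Z$ reaches $p$ continuously. Let $\kappa_i$ be the probability of a soft cycle, and let
$$r=\sum_{i\in\mathcal F}f_i\kappa_i$$
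be the total rate of soft cycles.

Missing the end of a cycle by time $\delta$ can cost order $\delta$ if the cycle is hard, but only order $\delta^2$ if it is soft. We therefore give hard cycles priority and let soft cycles absorb the fluctuations in demand.

**Virtual time.** Each flexible page lays its cycles end to end on a virtual time line. The endpoint $S_{i,k}$ of cycle $k$ is its *stamp*. The page has a position $v_i$ on this line, which advances at unit speed. The age of the current cycle $k$ is $v_i-S_{i,k-1}$.

The *deadline* $\hat S_i$ is the stamp that the current cycle would have if no more signals arrived. It is nonincreasing during a cycle and is at least $S_{i,k}$. Once the age reaches $L$, the deadline equals $S_{i,k}$ and further signals are ignored.

To *close* the current cycle, we first complete it with simulated Poisson signals if its age is still below $L$. We then set $v_i\leftarrow S_{i,k}$ and begin cycle $k+1$.

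A *stationary start* means that the elapsed part of the current cycle is simulated from its law in a time-stationary sequence of cycles.

> **Algorithm 1: Constant-rate crawling with CI signals**
>
> Keep a first-in first-out queue of crawl requests and a global clock $s$.
>
> 1. Each rigid page runs its rule from a stationary start, as if every crawl happened on time. Whenever the rule fires, the page adds a request to the queue.
> 2. Divide time into epochs of length $H=\lceil R^3\rceil/R$. At the beginning of each epoch, set $s$ and all $v_i$ to $0$, and give the flexible pages independent stationary starts.
> 3. When a flexible page receives a signal that is not ignored, update its deadline. If now $\hat S_i\le\max(v_i,s)$, close its cycle and add a request to the queue.
> 4. At each slot, serve the oldest request. If there is none, *pick* the flexible page with the smallest deadline: crawl it, set $s$ to that deadline, and close its cycle.
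>
> *Safeguard.* Call a flexible page *armed* if a signal arriving now would close its cycle. Let $\Gamma(t)$ be the sum of $\gamma_i$ over the pages armed just before $t$. If $\Gamma(t)>R_{\mathcal F}-r/2$, the request in step 3 is discarded, although the cycle is still closed.

### 5.2 Scalability

The multiplier $\Lambda$ solves a one-dimensional convex problem. Given $\Lambda$, each deadline depends only on its own page. Apart from tracking $\Gamma$, a signal or slot requires a constant number of queue and heap operations, and a bounded expected number of evaluations of $F$, $A$ and $A^{-1}$. Unlike the greedy policy of [6], Algorithm 1 needs $\Lambda$ in advance.

## 6 Lower bounds

For a flexible page, let $a_i^*$ be the length of a cycle without signals, so that $A_i(a_i^*)=\log(1/p_i)$. Call the page *informative* if $\lambda_i\Delta_iF_i(a_i^*/2)\ge1/K$.

**Theorem 3.**

(a) *There are $c,R_0>0$, depending only on $K$, such that every instance with $R\ge R_0$ satisfies*
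$$O_{\rm c}-O_{\rm d}\ \ge\ \frac cR\sum_{i\ \mathrm{informative}}\mu_if_i .$$

(b) *For $m$ identical pages with $\Delta=\lambda=1$, $\nu=0$, no delay and $R=m$, we have $O_{\rm c}-O_{\rm d}\ge 1/(2e\sqrt m)$.*

Part (a) matches Theorem 2 term by term on informative pages. Part (b) shows that the hypothesis of Theorem 2 cannot simply be dropped. The following consequence involves only the input parameters.

**Corollary 1.** *Fix $B\ge2$. Suppose that $m\mu_i$, $\Delta_i$ and $R/m$ lie in $[1/B,B]$, that $\nu_i\le B$, and that all precisions and recalls are at most $1-1/B$. Then $O_{\rm c}-O_{\rm d}=O(1/m)$ for arbitrary delays. If in addition all recalls are at least $1/B$ and there are no delays, then $O_{\rm c}-O_{\rm d}=\Theta(1/m)$ as $m\to\infty$. The implied constants depend only on $B$.*

Imperfect precision and recall are the case observed in the measurements of [6], where few pages exceed $0.8$ in both.

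## 7 Conclusions and future work

We found the optimal continuous policy for noisy signals with arbitrary delays, and the exact order of the cost of a constant crawl rate. Our results are theoretical, and the constant $C$ produced by the proof is large. We do not know whether the greedy policy of [6] satisfies Theorem 2. With delays, a crawler could also use fetched contents to decide whether a late signal refers to a change it has already seen. That richer information model is not covered here.

## A Proofs

### A.1 Continuous policies

**Proof of Lemma 1.** First let $b$ be deterministic. By the displacement and marking theorems, the signals form a Poisson process of rate $\gamma$ with independent marks. A signal is true with probability $q$, and its delay then has law $F$. So a signal at $b+a_k$ comes from a change in $(b,t]$ with probability $qF(a_k)$. Signals up to time $b$ never do.

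The changes in $(b,t]$ that are not signalled by time $t$ are independent of the marked signals up to $t$. Their number is Poisson with mean $\alpha a+\lambda\Delta\int_0^a(1-F)=A(a)$. This proves (1).

As a function of $b$, formula (1) is the conditional distribution function of the last change time up to $t$. It may therefore be evaluated at any $\mathcal H_t$-measurable $b$. ∎

**Proof of Theorem 1.** *Existence.* Let $L^-(p)=\inf\{a:Z(a)\le p\}$ and $L^+(p)=\inf\{a:Z(a)<p\}$. The rule $(p,d)$ has $L=\max(L^-,\min(L^+,d))$. By varying $d$, we obtain every frequency in $[1/\mathbb EL^+,1/\mathbb EL^-]$.

We have $V(p)=\mu\int_p^1\mathbb EL^-(x)\,dx$. Thus $V$ is continuous and convex, and decreases strictly from $\mu/\Delta$ to $0$. Its one-sided derivatives are $-\mu\mathbb EL^\pm(p)$.

Let $p_i(\Lambda)$ be the inverse of $V_i$, extended by $0$ for $\Lambda>V_i(0)$. Then $\mu_ip_i(\Lambda)$ is convex. For $\Lambda\le V_i(0)$, its right derivative is $-1/\mathbb EL_i^+$ and its left derivative is $-1/\mathbb EL_i^-$.

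Choose $\Lambda\ge0$ to minimize $\sum_i\mu_ip_i(\Lambda)+\Lambda R$. With sums over the pages having $\Lambda\le V_i(0)$, the optimality conditions give
$$\sum_i 1/\mathbb EL_i^+\le R\le\sum_i1/\mathbb EL_i^- .$$
If $\Lambda=0$, the second inequality holds because $L^-(1)=0$. Hence the $d_i$ can be chosen so that $\sum_if_i=R$.

*Value.* By the strong law, the rules form a continuous policy. Every rule satisfies $\int_0^L(Z-p)=\int_0^\infty(Z-p)^+$. If $f_i>0$, the renewal-reward theorem therefore gives freshness $p_i+f_i\Lambda/\mu_i$. If $f_i=0$, then $p_i=0$, since $\mathbb EL^+(p)\le1/(\Delta p)$, and the freshness is $0$.

*Optimality.* Take any policy, and let $0=b_0<b_1<\cdots$ be the crawl times of page $i$. Let $Z^k$ be the process (1) built from all signals after $b_k$. By the strong Markov property, it is independent of $\mathcal H_{b_k}$ and distributed as $Z$. Lemma 1 gives
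$$\begin{aligned}\mu_i\int_0^T\bigl(\mathbb P(\text{$i$ is fresh at }t)-p_i\bigr)dt&=\mu_i\,\mathbb E\sum_{k:\,b_k\le T}\int_0^{(b_{k+1}\wedge T)-b_k}(Z^k(a)-p_i)\,da\\&\le\Lambda\bigl(1+\mathbb EN_i(T)\bigr),\end{aligned}\tag{2}$$
where $N_i(T)$ counts the crawls of page $i$.

Now stop a continuous policy after $(R+\varepsilon)T$ crawls. This changes its behavior on $[0,T]$ with probability tending to $0$. Apply (2) to the stopped policy, sum over $i$, and divide by $T$. Letting $T\to\infty$ and then $\varepsilon\to0$ gives $O(\pi)\le\sum_i\mu_ip_i+\Lambda R$. ∎

### A.2 The request queue

From here on, $c$ and $C$ denote positive constants that depend only on $K$. A flexible page satisfies $K^{-2}\le a^*\le K^2$ and $L\le a^*$. With probability at least $e^{-K^3}$, its cycle has no signal. Hence
$$L\le K^2,\qquad\kappa_i\ge c,\qquad c\le f_i\le C\qquad(i\in\mathcal F). \tag{3}$$
In Sections A.2–A.5 we assume $R_{\mathcal F}\ge R/K$. Then $r\ge cR$ and $|\mathcal F|\le CR$.

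The next lemma is a form of the classical comparison between "new better than used" lifetimes and exponential ones.

**Lemma 2.** *Superpose independent stationary renewal processes whose gaps are the cycle lengths of some pages with $f_i>0$. Let $f\le R$ be the total rate, and let $N(I)$ count the points in an interval $I$.*

(i) *$N(I)$ is dominated in convex order by a Poisson variable of mean $f|I|$.*

(ii) *Conditioning one process to have a point at $t$, in the Palm sense, makes $N([t-u,t))$ stochastically smaller.*

(iii) *If $R\ge1$, the oscillation of $N((0,t])-ft$ over a unit interval has fourth moment at most $CR^2$.*

*Proof.* It suffices to prove (i) and (ii) for one page. Build $Z'$ and $L'$ from the signals after age $a$, shifted back by $a$. Since $A$ and $F$ are nondecreasing, $Z(a+u)\le Z'(u)$, and so $L\le a+L'$. As $L'$ is independent of $\{L>a\}$,
$$f\,\mathbb E(L-a)^+\le\mathbb P(L>a).$$
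The left side is the tail of the distance to the previous point in the stationary process. This proves (ii).

Integrating the same inequality gives $\mathbb E(L-a)^+\le e^{-fa}/f$. So $L$ is dominated in convex order by an exponential variable with the same mean. For an integer $n\ge0$, count the points of $(0,u]$ whose $n$-th successor also lies in $(0,u]$. This gives
$$\mathbb E\bigl(N((0,u])-n\bigr)^+=f\,\mathbb E(u-L_1-\dots-L_n)^+ .$$
The right side can only grow when the $L_k$ are replaced by exponential variables. The means of the two counts agree, so (i) follows.

For (iii), use dyadic intervals of lengths $2^{-j}\ge1/(2R)$. By (i), the centered count of one such interval has fourth moment at most $C(R2^{-j})^2$. The maximum over level $j$ thus has $L^4$ norm at most $C\sqrt R\,2^{-j/4}$, and we sum over $j$. Within a finest interval, the oscillation is at most its absolute centered count plus $2$. ∎

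**Lemma 3.** *The queue length just before or after any fixed time exceeds $x$ with probability at most $Ce^{-cx}$. The requests that page $i$ adds in an interval of length $T$ have expected total waiting time at most $Cf_iT/R$.*

*Proof.* Let $N$ count the requests that enter the queue, and put $Q(t)=\sup_{u\ge0}\{N([t-u,t])-Ru\}$. The queue length is at most $Q(t)+2$, and a request made at $t$ waits at most $(Q(t)+2)/R$.

Conditionally on all rigid requests, the safeguard bounds the intensity of flexible requests by $R_{\mathcal F}-r/2$. With Lemma 2(i), this gives, for $\vartheta>0$,
$$\mathbb E e^{\vartheta N([t-u,t])}\le\exp\bigl((e^\vartheta-1)(R-r/2)u\bigr).$$
Since $r\ge cR$, we can choose $\vartheta=\vartheta(K)$ with $(e^\vartheta-1)(1-r/2R)\le\vartheta-c$. Summing over $u=n/R$ yields
$$\mathbb Ee^{\vartheta Q(t)}\le e^\vartheta\sum_{n\ge1}e^{-cn}\le C.$$

By Lemma 2(ii), the same bound holds, with an extra factor $e^\vartheta$, given a request of a rigid page at $t$. Campbell's formula then gives the waiting-time bound for that page. Requests of a flexible page have intensity at most $\gamma_i\le Cf_i$. Their expected total wait is therefore at most $\gamma_i\int\mathbb E[Q(t-)+3]\,dt/R$. ∎

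### A.3 Stability of the feedback loop

For a flexible page, let $j_i$ be the density of $L$ on the event that the cycle is hard. It is at most $\gamma_i$, vanishes outside $[0,K^2]$, and has integral $1-\kappa_i$. Put
$$\rho=\sum_{i\in\mathcal F}f_i\kappa_i\sum_{n\ge1}j_i^{*n}.$$
By (3), there is $\theta=\theta(K)>0$ such that $\int e^{2\theta a}j_i(a)\,da\le1-c$ for every $i$. It follows that
$$0\le\rho(a)\le CRe^{-2\theta a},\qquad\int_0^\infty\rho(a)\,da=R_{\mathcal F}-r. \tag{4}$$

We will need to invert the map $\phi\mapsto r\phi+\rho*\phi$. The mass of $\rho$ may be much larger than $r$, so a contraction argument does not apply. We use positivity instead, as in passivity arguments in control theory.

**Lemma 4.** *Let $\phi$ be bounded and measurable on $(-\infty,x]$ and zero on $(-\infty,0)$. If $\psi=r\phi+\rho*\phi$, then*
$$\phi(x)^2\le\frac C{R^2}\Bigl(\psi(x)^2+\int_0^\infty e^{-2\theta a}\psi(x-a)^2\,da\Bigr).$$

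*Proof.* Use the inner product $\langle\phi,\psi\rangle=\int_0^\infty e^{-2\theta a}\phi(x-a)\psi(x-a)\,da$. Delaying a function by $b$ multiplies its norm by at most $e^{\theta b}$. Hence convolution with $j_i$ has norm at most $1$.

Put $\phi_i=\phi+\sum_{n\ge1}j_i^{*n}*\phi$. Then $\phi_i-\phi=j_i*\phi_i$, so $\|\phi_i-\phi\|\le\|\phi_i\|$. Squaring gives $2\langle\phi_i,\phi\rangle\ge\|\phi\|^2$.

Since $\psi=\sum_if_i\kappa_i\phi_i$, we get $\langle\psi,\phi\rangle\ge r\|\phi\|^2/2$, and so $\|\phi\|\le2\|\psi\|/r$. Finally, (4) and Cauchy–Schwarz give $r|\phi(x)|\le|\psi(x)|+CR\|\phi\|$. ∎

### A.4 Timing errors in one epoch

Fix an epoch and shift it to $[0,H)$. We may generate its randomness as follows.

First draw, independently for each flexible page, a two-sided stationary sequence of cycles with $S_{i,0}\le0<S_{i,1}$. Then read the page's real signals from its current cycle while the age is at most $L$. At later ages, read them from an auxiliary Poisson process. The unread part of a closed cycle supplies the simulated signals.

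The algorithm never uses the unread part before closing. Given the past, each page therefore receives signals at rate $\gamma_i$, and each simulated continuation is a fresh Poisson sample. So the construction has the correct law. In particular, the cycle sequences are independent of each other and of the rigid requests. The schedule is determined by these objects and the initial queue. We regard cycles with $k\le0$ as already closed.

Let $\delta_{i,k}=|\hat S_i-v_i|$ at the moment cycle $k$ is closed. It is measured after any deadline update, but before the simulation and the reset of $v_i$.

**Lemma 5.** *For $R\ge R_0(K)$, there is an event $\mathcal G$ of probability at least $1-1/R$, determined by the cycles, the rigid requests and the initial queue, with the following properties.*

(i) *On $\mathcal G$, no request is discarded, and every cycle with stamp $S\in(0,H-R]$ is closed at a time within $R/2$ of $S$.*

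(ii) *For every flexible page, $\mathbb E\bigl[\mathbf 1_{\mathcal G}\sum_k\delta_{i,k}^2\bigr]\le CH/R$, where the sum is over the cycles closed during the epoch.*

*Proof.* Put
$$\eta=R^{-0.45},\qquad h=R^{-0.2},\qquad\ell=\log^2R.$$
The notation $\tilde O$ hides constants depending on $K$ and fixed powers of $\log R$.

**Step 1: classification of cycles.** Call a cycle *exceptional* if it has a signal, at some virtual time $x$, such that the deadline just before or just after that signal lies in $(x,x+2\eta]$. Other cycles are *ordinary*.

Write $X=-\log Z$, $\beta(a)=-\log(1-qF(a))$ and $\xi=\log(1/p)$. Such a signal can occur at age $a$ only if $X(a-)$ or $X(a-)+\beta(a)$ lies in $[\xi-2\Delta\eta,\xi)$. Both functions grow at rate at least $\alpha$ while finite. These ages therefore have total length at most $4\Delta\eta/\alpha$, and a cycle is exceptional with probability $O(\eta)$.

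The *anchor* of a hard cycle is the last soft cycle before it. Call a cycle *tainted* if it is exceptional, or if it is hard and its anchor or an intervening cycle is exceptional. The number of cycles back to the anchor is geometric with bounded mean. Hence a cycle is tainted with probability $O(\eta)$.

Over all flexible pages, the pairs $(y,y')$ consisting of an anchor's stamp and the stamp of one of its hard cycles have intensity $\rho(y'-y)$.

Let $M_{i,k}$ be the first virtual time in cycle $k$ from which a signal would be terminal, or $S_{i,k}$ if there is no such time. Put $J_i=\bigcup_k[M_{i,k},S_{i,k})$. Terminal signals arrive at rate $\gamma_i$ on $J_i$, so $\gamma_i\mathbb P(x\in J_i)=f_i(1-\kappa_i)$.

**Step 2: the good event.** Let $\mathcal G$ be the event that the following hold for real times in $[0,H]$ and virtual times in $[-H,3H]$. Here $u$ is the length of an arbitrary interval.

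- **(G1)** Up to an error $\tilde O(\sqrt{Ru}+1)$, the interval contains $(R-R_{\mathcal F})u$ rigid requests, $R_{\mathcal F}u$ stamps, and $\int\Gamma$ closings by a signal. The queue length is always $\tilde O(1)$.
- **(G2)** The interval contains $ru+O(R\eta u)+\tilde O(\sqrt{Ru}+1)$ ordinary soft stamps and at most $O(R\eta u)+\tilde O(1)$ tainted stamps. If $u\ge\ell$, it contains an ordinary soft stamp of every flexible page.
- **(G3)** For every $x$, we have $\sum_i\gamma_i\mathbf 1\{x\in J_i\}=R_{\mathcal F}-r+O(R\eta)$. Only $O(R\eta)$ pages have a point $M_{i,k}$ or $S_{i,k}$ within $(K^2+1)\eta$ of $x$.
- **(G4)** For intervals $I,I'$ of length at most $1$, the number of hard cycles with anchor stamp in $I$ and own stamp in $I'$ is $M+\tilde O(\sqrt M+1)$, where $M=\int_I\int_{I'}\rho(y'-y)\,dy'\,dy$.

We check that $\mathbb P(\mathcal G^c)$ decays faster than any power of $R$. The first two counts in (G1) obey Poisson Chernoff bounds by Lemma 2(i). The third is a unit Poisson process run at speed $\Gamma\le CR$. The queue bound follows from Lemma 3 applied at every slot.

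For intervals of length at most $1$, each count or sum in (G2)–(G4) is a sum of independent contributions of the pages. By Lemma 2(i) and (3), truncating each contribution at $C\ell$ has a superpolynomially small effect on probabilities and means. Bernstein's inequality then bounds the deviation from the mean $M$ by $\tilde O(\sqrt M+1)$.

Take a union bound over endpoints in $\mathbb Z/R$. Other endpoints follow by monotonicity, and the first part of (G3) extends to all $x$ by its second part. Longer intervals in (G2) are split into unit pieces, using $\tilde O(\sqrt R)=o(R\eta)$. Finally, cycles have length at most $K^2$ and are ordinary and soft with probability at least $c$. So a given page has no such stamp in a given interval of length $\ell/2$ with probability at most $Ce^{-c\ell}$.

From now on we work on $\mathcal G$. By (G2), consecutive ordinary soft stamps, over all pages, are at most $g=\tilde O(1/R)<\eta$ apart. Let $\sigma$ be the supremum of the times $t<H$ such that
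$$\max_{i\in\mathcal F}|v_i-s|\le\eta\quad\text{and}\quad s\le2H\qquad\text{throughout }[0,t]. \tag{5}$$
Define the offsets $D(t)=t-s(t)$ and $D_i(t)=t-v_i(t)$. We will show that $\sigma=H$.

**Step 3: how cycles are closed.** Three facts hold at all times.

- All deadlines are at least $s$, so $s$ is nondecreasing. Indeed, a signal that would violate this closes the cycle. The next deadline, $S_{i,k}+a_i^*$, is at least every deadline of cycle $k$.
- A cycle closed other than by its terminal signal has stamp at most the resulting value of $s$.
- Closing moves $v_i$ to a point between its old value and the resulting value of $s$.

Before $\sigma$ we also have the following.

*(a) The clock jumps by at most $g$. An ordinary soft cycle with stamp $S>0$ is closed by a pick that sets $s=S$, before $s$ exceeds $S$.*

Such a cycle is longer than $2\eta$ and has no signal in $[S-2\eta,S)$. Suppose it is not yet closed and $v_i\ge S-2\eta$. Then the page's deadline is $S$, or is the stamp of an earlier cycle that is still open. In either case it is at most $S$.

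Apply this to the first ordinary soft stamp $S$ above $s$, for which $v_i\ge s-\eta\ge S-2\eta$. It shows that the clock cannot jump past $S$. It also cannot exceed $S$ while that cycle remains open. The jump bound uses (5) only just before the jump, so it holds at $\sigma$ too.

A signal cannot close the cycle, since that would put the deadline in $(v_i,v_i+\eta]$. When the cycle is picked, $S\le\hat S_i\le v_i+\eta+g$. Hence $v_i\ge S-2\eta$ and $\hat S_i=S$.

*(b) An ordinary hard cycle is closed only by its terminal signal, which leaves $D_i$ unchanged.*

Until that signal, its deadline exceeds $v_i+2\eta\ge s+\eta$. By (a), it can be neither picked nor closed by an earlier signal.

*(c) Cycles with stamp below $s-\eta$ are closed, and those with stamp above $s+\eta$ are not.*

An open cycle of the first kind would give its page a deadline below $s$. A closed cycle of the second kind would give $v_i>s+\eta$.

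*(d) $\Gamma=R_{\mathcal F}-r+O(R\eta)$. In particular, no request is discarded.*

Consider a page with no point $M_{i,k}$ or $S_{i,k}$ within $(K^2+1)\eta$ of $s$. By (c), its current cycle contains both $s$ and $v_i$. It is armed if $v_i\in J_i$. Otherwise it can be armed only if $X+\beta\ge\xi-\Delta\eta$. That would put $v_i$ within $\Delta\eta/\alpha\le K^2\eta$ of $M_{i,k}$, which we excluded. So the page is armed exactly when $s\in J_i$, and (G3) gives the claim.

**Step 4: regularity of the clock.** Let $t<t'<\sigma$, and put $u=t'-t$ and $w=s(t')-s(t)$. Every slot either serves a request or is a pick. By (G1) and (d), the number of picks in $(t,t']$ is
$$ru+O(R\eta u)+\tilde O(\sqrt{Ru}+1).$$
By (a)–(c) and (G2), it is also
$$rw+O(R\eta(w+\eta))+\tilde O(\sqrt{Rw}+1).$$
Compare the two expressions, substitute $u\le w+|u-w|$, and absorb the terms in $|u-w|$ using $r\ge cR$. This gives
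$$|D(t')-D(t)|=|u-w|=\tilde O\bigl(\eta w+\eta^2+\sqrt{w/R}\bigr).$$

For $x>0$, let $\tau(x)$ be the first time at which $s\ge x$. Whenever $\tau(x)<\sigma$, put $G(x)=\tau(x)-x$. Put $G(x)=0$ for $x\le0$. The last display and (a) yield
$$\begin{gathered}D(t)=G(s(t))+\tilde O(\eta^2),\\ |G(x+w)-G(x)|=\tilde O\bigl(\eta w+\eta^2+\sqrt{w/R}\bigr).\end{gathered}\tag{6}$$
In particular, $G$ varies by $\tilde O(R^{-0.6})$ over distance $h$, and by $\tilde O(\eta)$ over distance $\ell+2$.

**Step 5: a linear equation for $G$.** Let $W_0(t)$ be the number of rigid requests in $(0,t]$ minus its mean. Let $W_1(x)$ be the number of stamps in $(0,x]$ minus its mean.

Fix $x>0$ with $t=\tau(x)<\sigma$. We count the cycles closed in $(0,t]$ in two ways. Counting slots gives $R_{\mathcal F}t-W_0(t)+\tilde O(1)$. Counting stamps gives $R_{\mathcal F}x+W_1(x)+E$, where
$$E=\sum_{\text{cycles}}\bigl(\mathbf 1\{\text{closed by }t\}-\mathbf 1\{\text{stamp}\le x\}\bigr).$$

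By (c), only stamps within $2\eta$ of $x$ contribute to $E$. Tainted cycles contribute $\tilde O(R\eta^2)$ by (G2). Ordinary soft cycles contribute $\tilde O(1)$ by (a). Hard cycles with anchor stamp above $x-h$ contribute $O(Rh\eta)$ by (G4).

By (G2), each remaining contributor has its anchor stamp in one of the cells
$$I_n=(x-(n+1)h,\ x-nh],\qquad 1\le n\le(\ell+1)/h.$$
Put $z_n=G(x)-G(x-nh)$, which is $\tilde O(\eta)$.

Consider an untainted hard cycle with stamp $S$ and anchor stamp $y\in I_n$. If $y>0$, then by (a) and (6), closing the anchor set $D_i=G(y)+\tilde O(\eta^2)$. If $y\le0$, the initial offset is $0=G(y)$. By (b), this offset persists through the following hard cycles. The cycle is therefore closed by $t$ exactly when $S$ plus this offset is at most $t$, that is, when
$$S\le x+z_n+\tilde O(R^{-0.6}).$$

Apply (G4) at the two extreme values of this cutoff. The counts in (G4) include tainted cycles, but over all cells only $\tilde O(R\eta^2)$ of them have stamps within $\tilde O(\eta)$ of $x$. Up to this total error, cell $n$ contributes
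$$\int_{I_n}\int_x^{x+z_n}\rho(y'-y)\,dy'\,dy+\tilde O\bigl(hR^{0.4}+\sqrt{Rh\eta}\bigr),$$
where the inner integral is signed. Since $\rho\le CR$,
$$\int_{I_n}\rho(y'-y)\,dy=\int_{nh}^{(n+1)h}\rho(a)\,da+O(R|y'-x|).$$
Using (6) once more, the contribution of the cell is
$$\int_{nh}^{(n+1)h}\rho(a)\bigl(G(x)-G(x-a)\bigr)da+\tilde O\bigl(hR^{0.4}+\sqrt{Rh\eta}+R\eta^2\bigr).$$

The error is $\tilde O(R^{0.2})$ per cell, and there are $\tilde O(R^{0.2})$ cells. The integral over $a<h$ is $\tilde O(R^{0.2})$. The integral over $a>\ell$ is $o(1)$, by (4) and $|G|\le2H$. Hence
$$E=(R_{\mathcal F}-r)G(x)-(\rho*G)(x)+\tilde O(R^{0.4}).$$
Equating the two counts and using $t=x+G(x)$, we obtain
$$rG(x)+(\rho*G)(x)=W(x)+\tilde O(R^{0.4}), \tag{7}$$
where $W(x)=W_0(\tau(x))+W_1(x)$. This also holds for $x\le0$ if we set $W(x)=0$ there.

**Step 6: $\sigma=H$.** Let $\Theta_n$ and $\Omega_n$ be the oscillations of $G$ and $W$ on the part of $[n-1,n]$ where they are defined, and $0$ if that part is empty. Apply Lemma 4 and (7) to $\phi=G(\cdot)-G(\cdot-u)$ for $0\le u\le1$. Since $\tilde O(R^{-1.2})\le1/R$ for large $R$,
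$$\Theta_n^2\le\frac C{R^2}\sum_{k\ge0}e^{-2\theta k}\,\Omega_{n-k}^2+\frac1R. \tag{8}$$

By (6), $\tau(x+1)-\tau(x)=1+o(1)$. So (G1) gives $\Omega_n=\tilde O(\sqrt R)$, and hence $\Theta_n=\tilde O(R^{-1/2})$. Applying Lemma 4 to $G$ itself gives $|G|=\tilde O(\sqrt{H/R})=\tilde O(\sqrt R)$.

We have $D_i=D$ at time $0$ and whenever page $i$ closes an ordinary soft cycle. Any other closing moves $D_i$ toward the current value of $D$. Thus $D_i(t)$ lies in the convex hull of the values of $D$ since the last of these times. By (G2) and (a), the clock has advanced by at most $\ell+1$ since then. For all $t<\sigma$, it follows that
$$|v_i(t)-s(t)|=|D_i(t)-D(t)|=\tilde O(R^{-1/2})=o(\eta),$$
and also $s(t)\le H+\tilde O(\sqrt R)$.

At time $\sigma$, the clock jumps by at most $g=o(\eta)$, and a closing cannot increase $|v_i-s|$. Between events, $v_i-s$ changes at unit speed. If $\sigma<H$, then (5) would persist beyond $\sigma$, a contradiction. So $\sigma=H$. Part (i) now follows from (c), (d) and $|D_i|=\tilde O(\sqrt R)$.

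**Step 7: removing the logarithms.** Fix a flexible page. Let $B_k$ be the distance from $S_k$ back to its previous ordinary soft stamp.

If cycle $k$ is closed by its terminal signal, then $\delta_k=0$. If it is closed otherwise, at time $t$, then $\delta_k\le|s(t)-v_i(t-)|$. The convex-hull property and (6) give
$$\delta_k\le\sum_{n:\,|n-S_k|\le B_k+2}\Theta_n+\tilde O(\eta^2).$$
Put $U_n=\sum_{k\in\mathbb Z}(B_k+2)\mathbf 1\{|n-S_k|\le B_k+2\}$. By Cauchy–Schwarz,
$$\sum_k\delta_k^2\le C\sum_{1\le n\le2H+2}U_n\Bigl(\Theta_n^2+\frac1R\Bigr). \tag{9}$$

We claim that $\mathbb EU_n^2\le C$. For a typical cycle, $\mathbb P(B_k\ge b)\le Ce^{-cb}$. By Campbell's formula, some stamp within $b+3$ of $n$ has $B_k\ge b$ with probability at most $C(b+3)e^{-cb}$. By Lemma 2(i), the number of stamps in this window has $L^4$ norm at most $C(b+3)$. By Hölder's inequality, the terms of $U_n$ with $\lfloor B_k\rfloor=b$ have $L^2$ norm at most $C(b+3)^3e^{-cb/4}$. Summing over $b$ proves the claim.

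Next, on $\mathcal G$, the function $\tau$ maps consecutive unit intervals into intervals of length at most $2$ with bounded overlap. So $\sum_n\Omega_n^4$ is at most $C$ times the sum of the fourth powers of the oscillations of $W_0$ and $W_1$ over $O(H)$ fixed unit intervals. Lemma 2(iii) gives $\mathbb E[\mathbf 1_{\mathcal G}\sum_n\Omega_n^4]\le CHR^2$.

By (8) and Jensen's inequality, $\mathbb E[\mathbf 1_{\mathcal G}\sum_n\Theta_n^4]\le CH/R^2$. Applying Cauchy–Schwarz to (9) proves (ii). ∎

### A.5 Proof of Theorem 2

*Rigid pages.* If all its requests were served at once, a rigid page would have long-run freshness $o_i$. Suppose that its latest request has been served and that it has not changed since that request was made. Then its actual copy is fresh. The fresh time lost is therefore at most the total waiting time, which is at most $Cf_i/R$ per unit time by Lemma 3.

*Flexible pages.* For $R<R_0(K)$ the claim holds by enlarging $C$, since $f_i\ge c$. Otherwise, fix an epoch and a page.

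Let $P_t$ be the probability, given $\mathcal H_t$, that the page has not changed since its latest closing. Set $P_t=0$ before the first closing of the epoch. Every closing is an immediate crawl or creates a request. By Lemmas 3 and 5(i), the expected fresh time in the epoch is at least
$$\mathbb E\int_0^HP_t\,dt-CH/R. \tag{10}$$

For cycle $k$, including any simulated part, put $Y_k=\int_0^L(Z-p)\in[0,L]$. A typical cycle has $\mathbb EY_k=\Lambda/\mu$. For $k\ge2$, we compare $Y_k$ with the integral of $P_t-p$ over the real time spent in that cycle. By Lemma 1, the integrands agree until the cycle is closed or reaches age $L$.

- Suppose it is closed at age $a<L$. Without more signals, $Z$ would reach $p$ at age $a+\delta_k$, with slope at most $\Delta$ in absolute value. Additional signals only lower $Z$. Hence the loss is $\int_a^L(Z-p)\le\Delta\delta_k^2/2$.
- Suppose it is closed at age $L+\delta_k>L$, so that it is soft. Condition on the cycles, the rigid requests and the initial queue. The ignored signals are still Poisson, so the conditional mean of $P_t$ at age $L+u$ is $pe^{-\Delta u}\ge p-\Delta u$. The conditional expected loss is again at most $\Delta\delta_k^2/2$.

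On $\mathcal G$, the cycles with $k\ge2$ and $S_k\le H-R$ are all closed, and they occupy all but $CR$ of the epoch. Let $Y$ be the sum of their $Y_k$. Then $0\le Y\le H$, and Campbell's formula gives $\mathbb EY\ge f(H-R)\Lambda/\mu-K^2$. By Lemma 5,
$$\begin{aligned}\mathbb E\int_0^HP_t\,dt&\ge\mathbb E\Bigl[\mathbf 1_{\mathcal G}\Bigl(p(H-CR)+Y-\frac\Delta2\sum_k\delta_k^2\Bigr)\Bigr]\\&\ge H\Bigl(p+\frac{f\Lambda}\mu\Bigr)-CR-\frac{CH}R .\end{aligned}$$
Since $H\ge R^2$, (10) shows that the average freshness in each epoch is at least $o_i-C/R$. By (3), this is at least $o_i-Cf_i/R$ after enlarging $C$.

Multiplying the page-wise bounds by $\mu_i$ and using $\sum_if_i=R$ completes the proof. ∎

### A.6 Lower bounds

**Proof of Theorem 3(a).** An informative page has $\gamma\ge1/K$ and $qF(a^*/2)\ge K^{-2}$. Choose $\varepsilon=\varepsilon(K)>0$ such that
$$4\varepsilon\le K^{-2},\qquad e^{2K\varepsilon}(1-K^{-2})\le1-K^{-2}/2 .$$
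Consider the event that the first signal arrives at an age in $[a^*-2\varepsilon,a^*-\varepsilon]$ whose distance from $\mathbb Z/R$ is at least $1/(3R)$. For large $R$, this event has probability at least $c$. On it, $Z\ge p+c$ before the signal and $Z\le p-c$ afterwards. Therefore
$$\mathbb E\max_{n\ge0}\int_0^{n/R}(Z-p)\le\frac\Lambda\mu-\frac cR .$$

Replace $p$ by $p'=p-c'/R\ge p/2$. Since $Z<p'$ after age $K\log(2K)$, the maximum is attained at a bounded age. It thus grows by at most $Cc'/R$. For sufficiently small $c'=c'(K)$, its expectation remains at most $\Lambda/\mu$.

For a discrete policy and $T\in\mathbb N/R$, every upper limit of integration in (2) lies in $\mathbb Z/R$. So (2) holds with $p_i'$ in place of $p_i$ for all informative pages. Summing over all pages gives
$$O_{\rm d}\le O_{\rm c}-\frac{c'}R\sum_{i\text{ informative}}\mu_i.$$
The claim follows from $f_i\le C$. ∎

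**Proof of Theorem 3(b).** Crawling at every signal is a continuous policy, so $O_{\rm c}=1$.

Under a discrete policy, let $n(t)$ be the number of stale pages. Let $\Pi$ be the number of changes in $(t,t+1]$, and let $\Pi'$ count those that hit an already stale page. Then $\Pi$ is Poisson with mean $m$, and $\mathbb E\Pi'=\int_t^{t+1}\mathbb En(u)\,du$.

The interval contains $m$ slots, so $n(t+1)+\Pi'\ge(\Pi-m)^+$. Moreover,
$$\mathbb E(\Pi-m)^+=\frac{m^{m+1}e^{-m}}{m!}\ge\frac{\sqrt m}e .$$
Averaging over $t$ shows that the long-run mean of $n(t)$ is at least $\sqrt m/(2e)$. Each page has weight $1/m$, which gives the claim. ∎

**Proof of Corollary 1.** Constants here depend only on $B$. We first check the hypothesis of Theorem 2.

Every page satisfies $Z(a)\ge e^{-Ba}B^{-n(a)}$, where $n(a)$ counts its signals and has rate at most $2B$. Hence $\mathbb EL^-(p)\to\infty$ as $p\to0$, uniformly over pages. There is therefore $p_0>0$ such that the pages with $p_i<p_0$ have total frequency at most $m/(2B)\le R/2$.

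Next, $\alpha_i\ge B^{-2}$, so $L\le B^2\log(1/p_i)$. Some page $j$ has $f_j\le R/m\le B$, and thus $p_j\le e^{-1/B^3}$. Considering a short initial interval without signals gives $\Lambda\ge V_j(p_j)\ge c/m$. Every page with $p_i>0$ then satisfies
$$c/m\le\Lambda=V_i(p_i)\le\frac Bm\,(1-p_i)\,B^2\log(1/p_i),$$
which bounds $p_i$ away from $1$.

For a suitable $K=K(B)$, all pages with $p_i\ge p_0$ are therefore flexible, and $R_{\mathcal F}\ge R/2$. Theorem 2 gives $O_{\rm c}-O_{\rm d}\le C/m$.

Under the additional assumptions, take also $K\ge B^2$. Every flexible page is then informative, and Theorem 3(a) gives
$$O_{\rm c}-O_{\rm d}\ge\frac{cR_{\mathcal F}}{BmR}\ge\frac c{2Bm}$$
for all large $m$. ∎
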